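# Polynomially Many Scenarios for Multistage Stochastic Optimization of Smooth and Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling methods for multistage stochastic optimization draw scenarios from a simulator of the data process. When the data are dependent across stages, the known bounds on the number of scenarios are superpolynomial in the horizon $H$ or in the inverse accuracy $1/\epsilon$. We determine when this can be avoided. For *smooth* and *strongly convex* costs with condition number $\kappa$ and stagewise constraints, we give a policy with excess cost $\epsilon$ per stage that makes $(1/\epsilon)^{O(\sqrt\kappa\log 2\kappa)}$ simulator calls per decision, for any horizon, dimension and dependence. It combines a logarithmic number of updates with doubling mini-batches and multilevel estimation. We also show that every algorithm needs $(1/\epsilon)^{\Omega(\sqrt\kappa/\log\kappa)}$ calls, so the optimal exponent is $\sqrt\kappa$ up to logarithmic factors. The same construction proves that multistage stochastic linear programs of polynomial size require $2^{\Omega(H)}$ scenarios at constant accuracy.

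## 1 Introduction

In multistage stochastic optimization, data $\xi_1,\dots,\xi_H$ arrive one at a time, and a decision $w_t$ must be chosen from the history $h_t=(\xi_1,\dots,\xi_t)$. We consider the problem

$$
\min_{w}\ F(w)=\mathrm E\sum_{t=1}^H\Big[f_t(w_{t-1},w_t;h_t)+\frac\lambda2\|w_t\|^2\Big]\quad\text{subject to}\quad w_t=w_t(h_t)\in\mathcal D_t(h_t),
$$

where the costs $f_t$ and the domains $\mathcal D_t$ are convex. The law of the data is accessible only through a *simulator*, which extends a given history by one random step. A policy $w$ is measured by its *excess cost per stage*

$$
\frac1H\Big(F(w)-\min_{w'}F(w')\Big),
$$

and by the number of simulator calls it makes for each decision.

The classical approach samples a scenario tree, whose size is of order $\epsilon^{-2(H-1)}$. Shapiro and Nemirovski (2005) regarded this growth as evidence that multistage problems are intractable, even at moderate accuracy. Their argument concerns one method, however. To our knowledge, it has remained open whether some other method can be polynomial in $H$ and $1/\epsilon$ together.

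Our starting point is an idea of Zhang, Yang, Jin and He (2013). To save projections, they showed that *with doubling mini-batches, a smooth and strongly convex stochastic problem needs only logarithmically many updates*. In a multistage problem an update costs far more than a projection. The gradient at stage $t$ involves the current decisions at stage $t+1$, and these must themselves be computed by simulation. Thus *every update adds one level of nested simulation*, and the number of updates appears in the exponent of the cost. This suggests two questions.

1. For smooth and strongly convex costs, can $O(\log(1/\epsilon))$ updates be turned into a policy that makes $\mathrm{poly}(1/\epsilon)$ simulator calls per decision, whatever the horizon?
2. Must the cost be exponential in the number of updates? In particular, do general convex multistage problems admit a $\mathrm{poly}(H,1/\epsilon)$ bound?

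We answer both. The answer to the first is yes, with an exponent of order $\sqrt\kappa\log 2\kappa$. For the second, we prove that no algorithm has an exponent below order $\sqrt\kappa/\log\kappa$. Up to factors of $\log\kappa$, the logarithm of the scenario complexity therefore equals $\sqrt\kappa\log(1/\epsilon)$, the iteration complexity of deterministic optimization. For general convex problems there is no polynomial bound, already in the linear case.

## 2 Related Work

We review the methods that apply to dependent data, and then the known lower bounds.

### 2.1 Scenario tree based algorithms

Sample average approximation was analyzed by Shapiro and Nemirovski (2005), Shapiro (2006), and Swamy and Shmoys (2012). Lan and Zhou (2021) replace the stored tree by nested stochastic approximation, and obtain better bounds under strong convexity. In all of these results the exponent of $1/\epsilon$ grows linearly with $H$. For linear-quadratic problems, a lookahead of $O(\log(1/\epsilon))$ stages suffices (Shin et al., 2022), but the standard sampled tree of that depth has quasi-polynomial size. Stochastic dual dynamic programming depends mildly on $H$, but its analysis assumes independent stages and is exponential in the dimension (Lan, 2022).

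### 2.2 Recursive gradient algorithms

The closest works are those of Zhang and Jaillet (2025), who also couple the stages through the costs, and Cetin, Chen and Goldberg (2025), who study packing problems. Both run a stochastic gradient method in the space of policies, and evaluate it recursively at the histories where it is needed. We adopt this device. Their cost per decision can be bounded independently of $H$, but that bound is exponential in the number of updates, which is a power of $1/\epsilon$.

Our gradient estimate is a telescoping sum, as in multilevel Monte Carlo (Giles, 2008). Telescoping over the iterates of a recursion is the idea of multilevel Picard methods (Hutzenthaler et al., 2020). Beck et al. (2023) used it to solve discounted Bellman equations with finitely many actions in polynomial time. Our problem has continuous decisions and no discount, and the geometric convergence comes from strong convexity.

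### 2.3 Lower bounds

Reaiche (2016) proved an exponential lower bound for sample average approximation. Dyer and Stougie (2006) proved computational hardness results, which do not bound the number of samples. The planning lower bound of Kearns et al. (2002) lets the actions reach exponentially many states. In our construction the decisions have small dimension, the problem is convex, and the data do not depend on the decisions. We hide the optimal policy in a broadcast process on a tree (Evans et al., 2000). The analysis linearizes weak likelihood ratios, in the spirit of Janson and Mossel (2004).

## 3 Multistage Stochastic Optimization of Smooth and Strongly Convex Functions

### 3.1 Preliminaries

All norms on $\mathbb R^d$ are Euclidean unless marked otherwise. We write $\nabla_1f_t$ and $\nabla_2f_t$ for the gradients in the two arguments of $f_t$, and $\Pi_t$ for the projection onto $\mathcal D_t(h_t)$. The cost $f_1$ does not depend on its first argument.

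**Definition 1.** Given a history $h_t$ with $t<H$, a *simulator call* returns a history $h_{t+1}$ drawn from its conditional law, using fresh randomness.

We make the following assumptions.

- The data take values in standard Borel spaces, and the costs and domains depend measurably on them. The domains are nonempty, closed and convex. They lie in a common ball of $\mathbb R^d$, whose radius does not enter Theorem 1.
- Each $f_t(\cdot,\cdot;h_t)$ is jointly convex and has an $L$-Lipschitz gradient.
- At the initial policy $w_t^0=\Pi_t(0)$, the costs are integrable and $\mathrm E\|\nabla f_t(w^0_{t-1},w^0_t;h_t)\|^2\le G^2$ for all $t$.

For $\lambda>0$, the condition number is $\kappa=1+2L/\lambda$. The objective is then continuous and strongly convex on a closed convex set of square-integrable policies. Hence it has a unique minimizer $w^*$, and every feasible policy satisfies

$$
\frac\lambda2\sum_{t=1}^H\mathrm E\|w_t-w_t^*\|^2\le F(w)-F(w^*).\tag{1}
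$$

A policy may also use randomness that is independent of the data, in which case $F$ averages over it. Conditioning on this randomness shows that (1) still holds.

### 3.2 The Algorithm

Algorithm 1 has three parameters: the step size $\theta$, the smallest batch size $B$, and the number of updates $N$. It takes a history and the iterates of the preceding stage, and computes the iterates of the current stage.

The policy is as follows. At stage $t$, observe $h_t$, call

$$
\mathrm{Iterate}\big(h_t,\,(y_{t-1}^0,\dots,y_{t-1}^{N-1}),\,N\big),
$$

denote its iterates by $x_t^n,y_t^n,z_t^n$, and play $w_t=x_t^N$. For $t=1$ the second input is irrelevant.

---

**Algorithm 1** $\mathrm{Iterate}\big(h_t,(p^0,\dots,p^{N-1}),N\big)$

1. Set $x^0=y^0=z^0=\Pi_t(0)$.
2. **for** $n=0$ to $N-1$ **do**
3. &emsp; Set $\hat g=\lambda y^n+\nabla_2f_t(p^n,y^n;h_t)$.
4. &emsp; **if** $t<H$, **for** $l=0$ to $n$, **repeat** $B2^{n-l}$ times:
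5. &emsp;&emsp; Call the simulator at $h_t$ to obtain $h'$.
6. &emsp;&emsp; Let $u^0,\dots,u^l$ be the $y$-iterates of $\mathrm{Iterate}\big(h',(y^0,\dots,y^{l-1}),l\big)$.
7. &emsp;&emsp; Add $Y/(B2^{n-l})$ to $\hat g$, where
$$Y=\nabla_1f_{t+1}(y^l,u^l;h')-\nabla_1f_{t+1}(y^{l-1},u^{l-1};h'),$$
&emsp;&emsp; and the second term is omitted when $l=0$.
8. &emsp; Update
$$z^{n+1}=\Pi_t\Big((1-\theta)z^n+\theta y^n-\frac\theta\lambda\hat g\Big),\quad x^{n+1}=(1-\theta)x^n+\theta z^{n+1},\quad y^{n+1}=\frac{x^{n+1}+\theta z^{n+1}}{1+\theta}.$$
9. **end for**
10. **Return** $y^0,\dots,y^N$ and $x^N$.

---

The recursion terminates because $l<N$ in Step 6.

As in Zhang et al. (2013), we need an update whose error depends on the sampling only through its variance. They use the extra-gradient step. Step 8 is an accelerated step (Nesterov, 2004; Ghadimi and Lan, 2012), which has the same property and needs order $\sqrt\kappa$ rather than $\kappa$ updates to halve the error.

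Growing batches then preserve the linear rate. Used directly, they would give only a quasi-polynomial cost, because batch sizes multiply along the recursion. Steps 4–7 therefore split the gradient into differences between consecutive iterates, and give each difference its own doubling schedule. A new difference is expensive to simulate, but it is small, so $B$ samples suffice. Large batches are spent only on old differences, which are cheap.

### 3.3 The main results

The first theorem bounds the excess cost and the number of simulator calls.

**Theorem 1.** *Set $\theta=1/(2\sqrt\kappa)$ and $B=\lceil15\kappa^{3/2}\rceil$. The policy is feasible, makes at most $(48\kappa^{3/2})^N$ simulator calls per decision, and satisfies*

$$
\frac{F(w)-F(w^*)}{H}\le\frac{2G^2}{\lambda}\exp\Big(-\frac N{4\sqrt\kappa}\Big).
$$

*In particular, for $\epsilon\le G^2/\lambda$, taking $N=\lceil4\sqrt\kappa\log(2G^2/(\lambda\epsilon))\rceil$ gives excess cost at most $\epsilon$ per stage with*

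$$
\Big(\frac{2G^2}{\lambda\epsilon}\Big)^{O(\sqrt\kappa\log2\kappa)}
$$

*calls per decision.*

Each history visited costs $O(N)$ gradient evaluations and projections, and the recursion stores $O(N^2)$ vectors. Replacing $\epsilon$ by $\epsilon/H$ gives total excess cost $\epsilon$ with a number of calls polynomial in $H/\epsilon$.

The next theorem shows that the exponent cannot be improved by much. Our lower bounds hold for randomized algorithms that may call the simulator at any histories they choose.

**Theorem 2.** *Let $L=257$, $G=12$, $0<\lambda\le1/256$ and $H\ge8\log_2\kappa$. There is a finite family of problems, with domains in the unit ball of dimension $O(\sqrt\kappa)$, such that every algorithm making fewer than $2^{\lfloor H/(8\log_2\kappa)\rfloor}$ simulator calls in total has*

$$
\frac{F(w)-F(w^*)}H>\frac\lambda8\exp\big(-8\sqrt\lambda H\big)
$$

*on one of them. Consequently, for $\kappa$ above an absolute constant and $\epsilon\le\lambda/22$, guaranteeing excess cost $\epsilon$ per stage for all horizons requires*

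$$
(\lambda/\epsilon)^{\Omega(\sqrt\kappa/\log\kappa)}
$$

*calls per decision.*

The values of $L$ and $G$ are a normalization, since rescaling the costs and decisions changes them freely while preserving $\kappa$. The two theorems also determine the complexity without strong convexity.

**Corollary 1.** *Let $\lambda=0$, let the domains lie in the unit ball, and fix $L\ge258$ and $G\ge12$. As $\epsilon\to0$, the optimal number $Q$ of calls per decision, uniformly over horizons, satisfies*

$$
\Omega\Big(\frac{1}{\sqrt\epsilon\,\log(1/\epsilon)}\Big)\le\log Q\le O\Big(\frac{\log^2(1/\epsilon)}{\sqrt\epsilon}\Big).
$$

Finally, we consider linear programs, in which constraints link consecutive stages.

**Theorem 3.** *For every $H\ge73$ there is a finite family of $H$-stage stochastic linear maximization problems with $O(H^{5/2})$ variables per stage, coefficients in $\{0,\pm1\}$, relatively complete recourse, total reward in $[0,1]$, and optimal value $1$. If an algorithm makes fewer than $2^{\lfloor(H-1)/72\rfloor}$ simulator calls before its first decision, then its expected reward is at most $1/3$ on one of these problems, even when all later decisions are optimal.*

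**Remark.** Theorem 3 also shows that Theorem 1 cannot extend to arbitrary linking constraints. Adding the regularizer with $\lambda=1/(8H)$ changes the objective of those programs by at most $1/16$. The resulting problems have $\kappa=1$, and $G^2/(\lambda\epsilon)$ is polynomial in $H$ for $\epsilon=1/(2H)$. They still require $2^{\Omega(H)}$ calls.

## 4 Analysis

This section proves the theorems from a sequence of lemmas. The proofs of Lemmas 1, 2 and 6 are in the appendices.

### 4.1 Proof of Theorem 1

We view the policy as a single stochastic gradient method in a Hilbert space. Represent each simulator call as a function of its input and a fresh uniform variable. Let $\omega_t$ be the supply of these variables for stage $t$, including its recursive calls, and let $\mathcal F_t=\sigma(h_t,\omega_1,\dots,\omega_t)$.

Let $\mathcal H$ be the space of square-integrable sequences $a=(a_t)_{t\le H}$ with $a_t$ measurable with respect to $\mathcal F_t$. Its inner product is $\langle a,b\rangle_{\mathcal H}=\sum_t\mathrm E\langle a_t,b_t\rangle$. The iterates along the observed data, $x^n=(x^n_t)_t$, $y^n$ and $z^n$, are feasible policies in $\mathcal H$.

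By the tower property, the gradient of $F$ in $\mathcal H$ is

$$
[\nabla F(y)]_t=\lambda y_t+\nabla_2f_t(y_{t-1},y_t;h_t)+\mathrm E\big[\nabla_1f_{t+1}(y_t,y_{t+1};h_{t+1})\mid\mathcal F_t\big],\tag{2}
$$

where the last term is absent for $t=H$. Each decision occurs in at most two of the costs $f_t$. Therefore

$$
\frac\lambda2\|x-y\|_{\mathcal H}^2\le F(x)-F(y)-\langle\nabla F(y),x-y\rangle_{\mathcal H}\le\frac{\kappa\lambda}2\|x-y\|_{\mathcal H}^2.\tag{3}
$$

Let $\hat g^n_t$ be the vector used in update $n$ of stage $t$, and put $\zeta^n=\hat g^n-\nabla F(y^n)$. The first lemma describes this error.

**Lemma 1.** *The error $\zeta^n$ is orthogonal in $\mathcal H$ to $y^n$, $z^n$ and $w^*$. Moreover,*

$$
\|\zeta^n\|_{\mathcal H}^2\le\frac{HG^2}{B2^n}+\sum_{l=1}^n\frac{2L^2\|y^l-y^{l-1}\|_{\mathcal H}^2}{B2^{n-l}}.
$$

The second lemma gives the progress made by one update.

**Lemma 2.** *Let $\theta=1/(2\sqrt\kappa)$, and define $V_n=F(x^n)-F(w^*)+\frac\lambda2\|z^n-w^*\|_{\mathcal H}^2$. Then*

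$$
V_{n+1}\le(1-\theta)V_n+\frac{\theta^2}\lambda\|\zeta^n\|_{\mathcal H}^2.
$$

Together they give a linear rate.

**Lemma 3.** *Let $\bar V=2HG^2/\lambda$ and $\rho=1-\theta/2$. With the parameters of Theorem 1, $V_n\le\bar V\rho^n$ for all $n$.*

*Proof.* We use induction on $n$. Let $g=\nabla F(w^0)-\lambda w^0$ be the gradient of the unregularized objective at $w^0$. By (2), $\|g\|_{\mathcal H}^2\le2HG^2$. Since $w^0_t$ is the projection of the origin, $\|w_t^*\|^2\ge\|w_t^0\|^2+\|w_t^*-w_t^0\|^2$. Convexity of the costs now gives

$$
F(w^0)-F(w^*)\le\langle g,w^0-w^*\rangle_{\mathcal H}-\frac\lambda2\|w^0-w^*\|_{\mathcal H}^2\le\frac{\|g\|^2_{\mathcal H}}{2\lambda}\le\frac{HG^2}\lambda.
$$

With (1), this yields $V_0\le\bar V$.

Suppose the claim holds up to $n$. By (1), both $x^l$ and $z^l$ are within squared distance $2V_l/\lambda$ of $w^*$, and so is their convex combination $y^l$. Since $\rho\ge3/4$, for $1\le l\le n$ we have

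$$
\|y^l-y^{l-1}\|_{\mathcal H}^2\le\frac{4(V_l+V_{l-1})}\lambda\le\frac{10\bar V\rho^l}\lambda.
$$

We substitute this into Lemma 1, using $2L^2\le\kappa^2\lambda^2/2$ and $HG^2=\lambda\bar V/2$:

$$
\|\zeta^n\|_{\mathcal H}^2\le\frac{5\kappa^2\lambda\bar V}B\sum_{l=0}^n\frac{\rho^l}{2^{n-l}}\le\frac{5\kappa^2\lambda\bar V\rho^n}B\sum_{i\ge0}(2\rho)^{-i}\le\frac{15\kappa^2\lambda\bar V\rho^n}B.
$$

Because $B\ge15\kappa^{3/2}=30\theta\kappa^2$, Lemma 2 gives

$$
V_{n+1}\le(1-\theta)\bar V\rho^n+\frac\theta2\bar V\rho^n=\bar V\rho^{n+1}.\qquad\blacksquare
$$

*Proof of Theorem 1.* The bound on the excess cost follows from Lemma 3 and $\rho\le\exp(-1/(4\sqrt\kappa))$.

Let $C_n$ be the largest number of simulator calls made by Algorithm 1 with $n$ updates. Then $C_0=0$ and

$$
C_{n+1}\le C_n+\sum_{l=0}^nB2^{n-l}(1+C_l).
$$

If $1+C_l\le(3B)^l$ for all $l\le n$, then

$$
1+C_{n+1}\le(3B)^n\Big(1+B\sum_{i\ge0}\Big(\frac2{3B}\Big)^i\Big)\le(3B)^n(1+2B)\le(3B)^{n+1}.
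$$

Hence $C_N\le(3B)^N\le(48\kappa^{3/2})^N$. $\blacksquare$

### 4.2 Proof of Theorem 2

We hide one path through a sequence of expander graphs in each scenario. Expansion makes the paths hard to locate from their endpoints, while the costs force the optimal policy to follow them. The graph comes from repeated 2-lifts of the complete bipartite graph.

**Lemma 4** (Marcus, Spielman and Srivastava, 2015). *Let $\Delta\ge3$ and $d=\Delta2^i$ for an integer $i\ge0$. There is a matrix $A\in\{0,1\}^{d\times d}$, with $\Delta$ ones in every row and column, whose second singular value is at most $2\sqrt{\Delta-1}$.*

Put $\alpha=2/\sqrt\Delta$ and $q=\Delta^2/d$. For a permutation $\pi$ of $[d]$, define $A_\pi(s',s)=A(s',\pi(s))$.

Consider the tree whose nodes at level $t$ are the sequences of permutations $(\pi_2,\dots,\pi_t)$. The root is at level $1$, and the leaves are at level $H$. A *labeling* assigns a label $s(v)\in[d]$ to each node so that

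$$
A_\pi\big(s(u),s(v)\big)=1\quad\text{for every child }u=(v,\pi)\text{ of }v.
$$

Each labeling defines a data process. The datum $\xi_1$ is constant, and $\pi_2,\dots,\pi_H$ are independent and uniform. Stage $t$ reveals $\pi_t$, and stage $H$ also reveals the label of the leaf reached. Write $s_t=s(\pi_2,\dots,\pi_t)$. For a fixed labeling, $s_t$ is a function of $h_t$, so the optimal policy may use it. The algorithm does not know the labeling, and each simulator call shows it at most one leaf label.

Let $e_s$ denote the standard basis vectors. The next lemma says that a wrong label rarely has an edge to the next correct one.

**Lemma 5.** *Fix a labeling and $t<H$. The vector $\mathrm E[A_{\pi_{t+1}}^\top e_{s_{t+1}}\mid h_t]$ equals $1$ at coordinate $s_t$, and lies in $[0,q]$ at every other coordinate.*

*Proof.* Coordinate $s$ is the conditional probability that $A_{\pi_{t+1}}(s_{t+1},s)=1$. For $s=s_t$ this event is certain. For $s\ne s_t$, it forces columns $\pi_{t+1}(s)$ and $\pi_{t+1}(s_t)$ of $A$ to have a one in a common row. These form a uniform pair of distinct columns, so the probability is at most $\Delta(\Delta-1)/(d-1)\le q$. $\blacksquare$

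Now draw the labeling at random. The root label is uniform, and each child independently takes one of its $\Delta$ permitted labels uniformly.

**Lemma 6.** *Let $k\ge2$ be even with $\alpha^{k/2}d^{3/2}\le1/2500$, and let $j\ge1$ satisfy $jk<H$. Fix a set of fewer than $2^j$ leaves, and let $\mathcal E$ be an event of positive probability that specifies their labels. Then every node $v$ at level at most $H-jk$ satisfies*

$$
\Pr[s(v)=s\mid\mathcal E]\le\frac{1.03}d\qquad\text{for all }s\in[d].
$$

The lemma holds for every choice of leaves and every observed outcome, so it covers adaptive algorithms. Indeed, fix the algorithm's randomness, the permutations that the simulator will return, and the actual permutations $\pi_2,\dots,\pi_H$. These are independent of the labeling. Before stage $H$, the algorithm is then a decision tree that queries leaf labels, and each outcome of that tree is an event $\mathcal E$ of the above form.

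We next define the costs. Take $\Delta=16$, so that $\alpha=1/2$. Choose a power of two $d$ with $\sqrt\lambda\le q=256/d<2\sqrt\lambda$. In particular, $q<1/8$. Every domain is

$$
\mathcal D=\{w\in\mathbb R^d:\ w\ge0,\ \langle\mathbf 1,w\rangle\le1\}.
$$

Define

$$
a_t=(1+2q)^{t-H},\qquad\delta_t=a_t-a_{t-1},\qquad c_t=\delta_{t+1}-\delta_t-\lambda a_t.
$$

Since $\delta_{t+1}=2qa_t=(1+2q)\delta_t$ and $\lambda\le q^2$, we have

$$
c_t-q\delta_{t+1}=a_t\Big(2q^2\,\frac{1-2q}{1+2q}-\lambda\Big)\ge0.\tag{4}
$$

Let $f_1(w_1)=(c_1+\delta_1)\langle\mathbf 1,w_1\rangle$. For $2\le t\le H$, let

$$
f_t(w_{t-1},w_t;h_t)=\frac12\big\|(w_t-A_{\pi_t}w_{t-1})_+\big\|^2+c_t\langle\mathbf 1,w_t\rangle-\mathbb 1[t=H]\,\delta_{H+1}\langle e_{s_H},w_H\rangle,
$$

where $(\cdot)_+$ is the coordinatewise positive part.

These costs are convex, and their gradients have Lipschitz constant at most $1+\|A\|^2=257$. At $w^0=0$, the gradient norms are at most $2q\sqrt d+2q=32\sqrt q+2q\le12$. Thus the assumptions of Section 3.1 hold.

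**Lemma 7.** *For every labeling, the optimal policy is $w_t^*=a_te_{s_t}$.*

*Proof.* This policy is feasible, and $(w_t^*-A_{\pi_t}w_{t-1}^*)_+=\delta_te_{s_t}$. For $1<t<H$, formula (2) gives

$$
[\nabla F(w^*)]_t=(\lambda a_t+\delta_t)e_{s_t}+c_t\mathbf 1-\delta_{t+1}\mathrm E\big[A_{\pi_{t+1}}^\top e_{s_{t+1}}\mid h_t\big].
$$

For $t=1$, the term $\delta_1e_{s_1}$ is replaced by $\delta_1\mathbf 1$. For $t=H$, the conditional expectation is replaced by $e_{s_H}$.

In all cases, coordinate $s_t$ equals $\lambda a_t+\delta_t+c_t-\delta_{t+1}=0$. By Lemma 5 and (4), all other coordinates are nonnegative. Every feasible $w$ is nonnegative, so $\langle\nabla F(w^*),w-w^*\rangle_{\mathcal H}\ge0$. Convexity then gives optimality. $\blacksquare$

*Proof of Theorem 2.* Take $k=2\lceil\log_2(2500\,d^{3/2})\rceil$. From $d\le256/\sqrt\lambda$, $\lambda\le2^{-8}$ and $\kappa\ge514/\lambda$, we obtain

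$$
k\le49+\tfrac32\log_2(1/\lambda)\le36+4\log_2(1/\lambda)\le4\log_2\kappa.
$$

Let $j=\lfloor H/(8\log_2\kappa)\rfloor$ and $t_0=H-jk$, so that $H/2\le t_0<H$.

Condition on the randomness fixed after Lemma 6, and on everything the algorithm has seen through stage $t_0$. The decisions $w_1,\dots,w_{t_0}$ are then fixed. By Lemma 6, for each $t\le t_0$ the conditional law $p$ of $s_t$ satisfies $\max_sp(s)\le1.03/d$. A fixed vector has mean squared distance at least the variance from a random vector. Hence, conditionally,

$$
\mathrm E\|w_t-a_te_{s_t}\|^2\ge a_t^2\Big(1-\sum_sp(s)^2\Big)\ge\frac{a_1^2}2.
$$

By (1) and Lemma 7, the excess cost per stage, averaged over labelings, is at least

$$
\frac\lambda2\cdot\frac{t_0}H\cdot\frac{a_1^2}2>\frac\lambda8e^{-4qH}\ge\frac\lambda8e^{-8\sqrt\lambda H}.
$$

Some labeling attains at least the average, which proves the first claim.

For the second claim, choose

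$$
H=\Big\lfloor\frac{\log(\lambda/(8\epsilon))}{8\sqrt\lambda}\Big\rfloor=\Theta\big(\sqrt\kappa\log(\lambda/\epsilon)\big).
$$

For large $\kappa$, this exceeds $8\log_2\kappa$. Excess cost $\epsilon$ then requires a total budget of $2^j$ calls, and hence a budget of $2^j/H$ per decision. Since $H=\Omega(\sqrt\kappa)$, we have $\log_2H\le j/2$ for large $\kappa$. Therefore

$$
2^j/H\ge2^{j/2}=(\lambda/\epsilon)^{\Omega(\sqrt\kappa/\log\kappa)}.\qquad\blacksquare
$$

*Proof of Corollary 1.* For the upper bound, add the regularizer with $\lambda=\epsilon$. This raises the cost per stage of any policy by an amount in $[0,\epsilon/2]$. Now apply Theorem 1 with accuracy $\epsilon/2$.

For the lower bound, apply Theorem 2 with $\lambda=22\epsilon$, and regard the regularizer as part of $f_t$. The smoothness constant is then at most $258$, and the gradient at the origin is unchanged. $\blacksquare$

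### 4.3 Proof of Theorem 3

We use the same data process with a denser graph. Let $\Delta$ be the smallest power of two with $\Delta^2\ge4H$, and let $d=\Delta^4$. Then $\Delta\ge16$, $q\le1/(4H)$ and $\alpha\le\Delta^{-1/4}$. Lemma 6 applies with $k=72$, because $\alpha^{36}d^{3/2}\le\Delta^{-3}\le1/2500$.

The linear program routes one unit of mass. Stage $1$ chooses a probability vector $w_1$ on $[d]$. Stage $t\ge2$ chooses a nonnegative matrix that is supported on the ones of $A_{\pi_t}$ and has column sums $w_{t-1}$. Its row sums define $w_t$. The reward is $\langle e_{s_H},w_H\rangle$.

There are at most $d\Delta=O(H^{5/2})$ variables per stage, and every feasible decision has a feasible continuation. The policy $w_t=e_{s_t}$ earns reward $1$.

Any feasible policy satisfies $w_{t+1}\le A_{\pi_{t+1}}w_t$ coordinatewise. For a fixed labeling, Lemma 5 therefore gives

$$
\mathrm E\langle e_{s_{t+1}},w_{t+1}\rangle\le\mathrm E\langle A_{\pi_{t+1}}^\top e_{s_{t+1}},w_t\rangle\le\mathrm E\langle e_{s_t},w_t\rangle+q.
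$$

Thus the expected reward is at most $\mathrm E\langle e_{s_1},w_1\rangle+1/4$, however the later decisions are made.

Apply Lemma 6 to the root with $j=\lfloor(H-1)/72\rfloor$. Averaged over labelings, $\mathrm E\langle e_{s_1},w_1\rangle\le1.03/d$. Hence some labeling has expected reward at most $1/4+1.03/d\le1/3$. $\blacksquare$

## 5 Conclusion

We have shown that keeping the number of updates logarithmic makes smooth and strongly convex multistage problems solvable with polynomially many scenarios, uniformly in the horizon. The optimal degree of the polynomial is $\sqrt\kappa$ up to logarithmic factors. Without such conditioning, exponentially many scenarios are necessary even for linear programs.

Our two exponents differ by a factor of order $\log^2\kappa$, and closing this gap remains open. It would also be useful to find a condition number for linking constraints under which the polynomial bound continues to hold.

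## Appendix A. Proof of Lemma 1

Split $\omega_t$ into independent parts $\omega_t^0,\omega_t^1,\dots$, where $\omega_t^n$ supplies update $n$ of stage $t$ and all of its recursive calls. Define

$$
\mathcal F_t^n=\sigma\big(h_t,\ \omega_\tau^m:\ \tau\le t,\ m<n\big).
$$

By induction on $n$, the vectors $x_t^n,y_t^n,z_t^n$ are $\mathcal F_t^n$-measurable. At stage $H$ no sampling occurs, so $\zeta_H^n=0$. For $t<H$, let

$$
Y_t^l=\nabla_1f_{t+1}(y_t^l,y_{t+1}^l;h_{t+1})-\nabla_1f_{t+1}(y_t^{l-1},y_{t+1}^{l-1};h_{t+1}),
$$

with the second term omitted for $l=0$.

Let $K_l(h,y^0,\dots,y^l)$ be the law of the vector $Y$ generated by Steps 5–7 from these inputs. Given $\mathcal F_t$, the actual next history $h_{t+1}$ has the simulator's law at $h_t$, and $\omega_{t+1}$ is fresh. The parameters $\theta$ and $B$ do not depend on $N$, so the first $l$ updates at stage $t+1$ perform the same computation as the call in Step 6. Therefore the conditional law of $Y_t^l$ given $\mathcal F_t$ is

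$$
K_l(h_t,y_t^0,\dots,y_t^l).
$$

For $l\le n$, this law is $\mathcal F_t^n$-measurable.

Given $\mathcal F_t^n$, the samples drawn in update $n$ are independent, and those with index $l$ have exactly this law. The sum $\sum_{l=0}^nY_t^l$ telescopes to $\nabla_1f_{t+1}(y_t^n,y_{t+1}^n;h_{t+1})$. Comparing with (2), we obtain

$$
\mathrm E[\zeta_t^n\mid\mathcal F_t^n]=0,\qquad\mathrm E\|\zeta_t^n\|^2\le\sum_{l=0}^n\frac{\mathrm E\|Y_t^l\|^2}{B2^{n-l}}.
$$

The first identity gives the orthogonality, since $y_t^n$, $z_t^n$ and $w_t^*$ are $\mathcal F_t^n$-measurable. For the variance bound, we have $\mathrm E\|Y_t^0\|^2\le G^2$, and for $l\ge1$ smoothness gives

$$
\|Y_t^l\|^2\le L^2\big(\|y_t^l-y_t^{l-1}\|^2+\|y_{t+1}^l-y_{t+1}^{l-1}\|^2\big).
$$

Summing over $t$ completes the proof. $\blacksquare$

## Appendix B. Proof of Lemma 2

This is the standard analysis of an accelerated stochastic step. All norms and inner products in this appendix are those of $\mathcal H$.

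Put $g=\nabla F(y^n)$ and $v=(1-\theta)z^n+\theta y^n$. The identity $(1+\theta)y^n=x^n+\theta z^n$ implies

$$
x^{n+1}-y^n=\theta(z^{n+1}-v).
$$

Apply the upper bound in (3) to $x^{n+1}$, and the lower bound to $x^n$ and $w^*$. Since $\kappa\theta^2=1/4$,

$$
\begin{aligned}
F(x^{n+1})&\le F(y^n)+\langle g,(1-\theta)x^n+\theta z^{n+1}-y^n\rangle+\frac\lambda8\|z^{n+1}-v\|^2\\
&\le(1-\theta)F(x^n)+\theta F(w^*)-\frac{\theta\lambda}2\|y^n-w^*\|^2+\theta\langle g,z^{n+1}-w^*\rangle+\frac\lambda8\|z^{n+1}-v\|^2.
\end{aligned}
$$

The optimality condition of the projection in Step 8, summed over stages and averaged, gives

$$
\theta\langle\hat g^n,z^{n+1}-w^*\rangle\le\frac\lambda2\big(\|v-w^*\|^2-\|z^{n+1}-w^*\|^2-\|z^{n+1}-v\|^2\big).
$$

By convexity, $\|v-w^*\|^2\le(1-\theta)\|z^n-w^*\|^2+\theta\|y^n-w^*\|^2$. Combining these inequalities with $g=\hat g^n-\zeta^n$ yields

$$
V_{n+1}\le(1-\theta)V_n-\theta\langle\zeta^n,z^{n+1}-w^*\rangle-\frac{3\lambda}8\|z^{n+1}-v\|^2.
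$$

By Lemma 1, $\langle\zeta^n,v-w^*\rangle=0$. Hence

$$
-\theta\langle\zeta^n,z^{n+1}-w^*\rangle=-\theta\langle\zeta^n,z^{n+1}-v\rangle\le\frac{\theta^2}\lambda\|\zeta^n\|^2+\frac\lambda4\|z^{n+1}-v\|^2,
$$

and the lemma follows. $\blacksquare$

## Appendix C. Proof of Lemma 6

Write $\eta=\alpha^{k/2}d^{3/2}\le1/2500$. The transition matrix on each edge of the tree is doubly stochastic, so every label is marginally uniform. By Lemma 4, each transition also contracts the Euclidean norm of mean-zero vectors by a factor $\alpha$. Thus, if $u$ lies $b$ levels below $v$ and $\phi:[d]\to\mathbb R$ has mean $\bar\phi$, then

$$
\big|\mathrm E[\phi(s(u))\mid s(v)=s]-\bar\phi\big|\le\alpha^b\sqrt d\,\|\phi\|_\infty.\tag{5}
$$

For a node $v$, let $n_v$ count the specified leaves in its subtree, and let $\mathcal E_v$ be the event that they have the specified labels. Define the likelihood ratio

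$$
r_v(s)=\frac{\Pr[\mathcal E_v\mid s(v)=s]}{\Pr[\mathcal E_v]}.
$$

It has mean $1$ over $s\in[d]$, and takes values in $[0,d]$. We prove by induction on $i\le j$ that

$$
\|r_v-1\|_\infty\le\frac{n_v}{100\cdot2^i}\qquad\text{whenever $v$ is at level }H-ik\text{ and }n_v<2^i.\tag{6}
$$

For $i=0$, we have $n_v=0$ and $r_v=1$.

For the induction step, let $v$ be at level $H-(i+1)k$ with $\nu=n_v/2^{i+1}<1$. Among the nodes $k$ levels below $v$, call $u$ *light* if $n_u<2^i$, and *heavy* otherwise. There is at most one heavy node $u^*$, and if it exists then $\nu\ge1/2$. Put $\Psi=r_{u^*}(s(u^*))$ in that case, and $\Psi=1$ otherwise.

For each light $u$, let $\phi_u=r_u-1$, which has mean zero. The induction hypothesis gives

$$
m=\sum_{u\text{ light}}\|\phi_u\|_\infty\le\frac\nu{50}.
$$

By the Markov property, $r_v$ is proportional to

$$
\tilde r(s)=\mathrm E\Big[\Psi\prod_{u\text{ light}}\big(1+\phi_u(s(u))\big)\ \Big|\ s(v)=s\Big].
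$$

We expand the product as $1+\sum_u\phi_u(s(u))+R$, where $|R|\le e^m-1-m\le m^2$, and bound the three parts.

*The constant term.* If there is no heavy node, this term equals $1$. Otherwise, (5) gives

$$
\big|\mathrm E[\Psi\mid s(v)=s]-1\big|\le\eta\le2\nu\eta.
$$

*The linear terms.* We claim that for each light $u$ there is a number $\beta_u$, independent of $s$, with $|\beta_u|\le\|\phi_u\|_\infty$ and

$$
\big|\mathrm E[\Psi\,\phi_u(s(u))\mid s(v)=s]-\beta_u\big|\le\eta\|\phi_u\|_\infty.\tag{7}
$$

If there is no heavy node, (5) gives this with $\beta_u=0$. Otherwise, let $a$ be the lowest common ancestor of $u$ and $u^*$.

- Suppose $a$ is at least $k/2$ levels below $v$. The function $s'\mapsto\mathrm E[\Psi\phi_u(s(u))\mid s(a)=s']$ is bounded by $d\|\phi_u\|_\infty$. Applying (5) to it gives (7) with $\beta_u=\mathrm E[\Psi\phi_u(s(u))]$. Since $\Psi\ge0$ and $\mathrm E\Psi=1$, we have $|\beta_u|\le\|\phi_u\|_\infty$.
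- Otherwise, $u$ is more than $k/2$ levels below $a$. Given $s(a)$, the labels of $u$ and $u^*$ are independent. Applying (5) to $\phi_u$ and using $\Psi\le d$ gives (7) with $\beta_u=0$.

*The remainder.* Its contribution is at most $(1+\eta)m^2\le2m^2$ in absolute value.

Let $Z=1+\sum_u\beta_u$, so that $Z\ge0.98$. Adding the three bounds, for every $s$ we have

$$
|\tilde r(s)-Z|\le2\nu\eta+\eta m+2m^2\le\frac\nu{600}.
$$

The mean of $\tilde r$ is therefore within $\nu/600$ of $Z$, and is at least $0.97$. Dividing by this mean gives

$$
\|r_v-1\|_\infty\le\frac{2\nu/600}{0.97}\le\frac\nu{100},
$$

which proves (6).

Finally, every node $u$ at level $H-jk$ has $n_u<2^j$, and (6) gives $\sum_u\|r_u-1\|_\infty<1/100$. Conditioning on $\mathcal E$ reweights the joint law of the labels on levels $1,\dots,H-jk$ in proportion to

$$
\prod_ur_u(s(u))\in[0.99,\ e^{0.01}].
$$

It therefore multiplies each probability by at most $e^{0.01}/0.99<1.03$. Each label is uniform before conditioning, and the lemma follows. $\blacksquare$
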